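# Nearly Tight Approximation Bounds, under Randomized Almost-ETH, for Integrated Clustering and Machine Setup with Evenly Spaced Sleeves

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Integrated Clustering and Machine Setup (ICMS) model, printed circuit board jobs are divided into clusters, each with its own arrangement of the feederbank, so as to minimize setup time plus processing time. On a bank of $N$ evenly spaced sleeves, running every job under one arbitrary setup costs at most $N$ times the optimum. We show that efficient algorithms can improve this guarantee by a polylogarithmic factor and, under a complexity hypothesis, by no more. A deterministic polynomial-time algorithm attains the ratio $O(N(\log\log N)^2/(\log N)^2)$. Under the randomized Almost-Exponential Time Hypothesis, no polynomial-time algorithm attains $N/(\log N)^{4+\varepsilon}$ for any fixed $\varepsilon>0$. The hard instances have quasi-polynomially many jobs. Under the same hypothesis, Minimum $k$-Union on $N$ elements cannot be approximated within $N/(\log N)^{3+\varepsilon}$ in polynomial time.

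**Keywords:** Printed circuit board assembly, product clustering, tool management, computational complexity, approximation algorithms.

## 1. Introduction

A shop that assembles Printed Circuit Boards (PCBs) in many varieties must decide how often to rearrange the component feeders of its pick-and-place machine. An arrangement tailored to a few jobs keeps their components near the insertion head, but the machine stands idle while it is prepared. Our work concerns how well this tradeoff can be resolved by any method that scales to large instances.

Optimization models for such machines have a long history. Ball and Magazine studied the sequencing of insertions on a board.[1] Cohn, Magazine and Polak combined product clustering with feeder assignment in the Integrated Clustering and Machine Setup (ICMS) model, which they solved by branch-and-price.[2] Magazine and Polak reduced the case of a prescribed job sequence to a shortest path problem.[3] Magazine, Polak and Sharma proved ICMS NP-hard and designed a multi-exchange neighborhood search that matched every known optimum in their tests.[4] Their reduction charges for only one sleeve, so it does not address the evenly spaced bank that motivates the model. It also leaves open what a heuristic can guarantee.

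There is related research on choosing sets with a small union. Crama and van de Klundert showed that standard heuristics for tool management behave poorly in the worst case, and obtained several negative results on approximability.[5] Chlamtáč, Dinitz and Makarychev studied Minimum $k$-Union, which asks for $k$ members of a set family with smallest union. They derived hardness within $N^{1-\varepsilon}$, for $N$ elements, from a conjecture about random hypergraphs.[6] Manurangsi obtained hardness within $2^{(\log N)^{1-\varepsilon}}$, already for sets of size two, from a worst-case assumption called the Almost-Exponential Time Hypothesis (Almost-ETH).[7] Manurangsi, Rubinstein and Schramm proved strong bounds for the maximization version from a planted clique hypothesis.[8] These last three works concern finding one good cluster, whereas ICMS must place every job.

We determine the approximability of ICMS with $N$ evenly spaced sleeves up to a polylogarithmic factor, assuming the randomized form of Almost-ETH. For every fixed $\varepsilon>0$, the best polynomial-time ratio lies between

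$$\frac{N}{(\log N)^{4+\varepsilon}}\qquad\text{and}\qquad O\!\left(\frac{N(\log\log N)^2}{(\log N)^2}\right).$$

The upper bound is unconditional. An arbitrary common setup already has ratio $N$, so in the worst case no efficient method is guaranteed to do much better than ignoring the data. The same construction gives hardness within $N/(\log N)^{3+\varepsilon}$ for Minimum $k$-Union. It also shows that job grouping and tool switching remain hard when a magazine of polylogarithmic size is enlarged to hold half of all tools. Throughout, ratios are measured in $N$, while running time is measured in the size of the whole input.

Several ingredients are borrowed. Graphs of partial assignments of the kind used here come from the birthday repetition method of Aaronson, Impagliazzo and Moshkovitz, as applied to dense subgraphs by Braverman, Ko, Rubinstein and Weinstein and by Manurangsi.[7,9,10] Chalermsook et al. combined subgraph counts with random sampling, and Manurangsi, Rubinstein and Schramm used small bicliques as hyperedges.[8,11] Feige and Kilian used zero knowledge to pass from one good set to a cover, and our secret-sharing gadget is in the style of Ishai, Sahai and Wagner.[12,13] We count cliques by the method of Kleitman and Winston, and shrink the universe in the spirit of Umans's use of dispersers.[14,15] The algorithm adapts a branching step of Chlamtáč, Dinitz and Makarychev and the greedy method of Cornuejols, Fisher and Nemhauser.[6,16] The main new step is to delete edges at random until large cliques barely survive. This turns a small loss in clique size into an exponential gap in the number of vertices needed to hold many jobs.

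Section 2 reviews the model. Section 3 proves the lower bounds (Corollaries 1 and 2), and Section 4 gives the algorithm (Corollary 3). Section 5 discusses what remains open.

## 2. PCB Assembly

### 2.1 Definitions and Assumptions

We follow the model of [4]. There are $K$ jobs, $N$ component types and $N$ sleeves. Job $k$ is a batch of $b^k$ boards, each requiring $r_i^k$ components of type $i$. We write $w_i^k=b^kr_i^k$, call $\mu_k=\sum_i w_i^k>0$ the *volume* of the job, and put $\mu=\sum_k\mu_k$. The *support* of job $k$ is the set of types with $w_i^k>0$.

A *setup* is a bijection $\pi$ from types to sleeves. A placement from sleeve $j$ takes time $d_j$, so the least processing time of a cluster $S$ of jobs is

$$f(S)=\min_\pi\sum_{k\in S}\sum_i w_i^k d_{\pi(i)}.$$

The minimum is found by sorting. Every setup takes time $\sigma\ge0$. ICMS asks for a partition of the jobs minimizing $\sum_S(\sigma+f(S))$, and we denote the minimum by OPT.

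The sleeves are *evenly spaced* if $d_j=j$, which we assume from now on. A head based at the midpoint of the bank gives $d_j=\lceil j/2\rceil$. This changes every cost by a factor of at most two, so our approximation bounds hold there as well. Logarithms are to base two, except for $\ln$.

### 2.2 Special Case: Single Common Setup

**Proposition 1.** *One cluster with an arbitrary setup costs at most $N\cdot\mathrm{OPT}$.*

**Proof.** It costs at most $\sigma+N\mu$, and $\mathrm{OPT}\ge\sigma+\mu$. ■

## 3. Computational Complexity of ICMS

Our assumption is the bounded-error version of Almost-ETH, in the clause form of [7, Lemma 4].

**Randomized Almost-ETH.** *For no constant $\gamma>0$ does a bounded-error randomized algorithm decide 3SAT formulas with $n_0$ clauses in time $O(2^{n_0^{1-\gamma}})$.*

We also use Dinur's theorem [17], as stated in [7, Theorem 6]. There are constants $\delta_0>0$ and $D_0$ and a polynomial-time map from 3SAT formulas with $n_0$ clauses to 3SAT formulas with $O(n_0\,\mathrm{polylog}\,n_0)$ clauses, in which each variable occurs in at most $D_0$ clauses. A satisfiable input gives a satisfiable output. For an unsatisfiable input, every assignment violates at least a $\delta_0$ fraction of the output clauses.

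The jobs will be the small cliques of a random graph built from the formula. If the formula is satisfiable, relatively few larger cliques cover them all. If it is not, even an exponentially larger vertex set holds far fewer jobs than one such clique would.

### 3.1 A Constraint System That Hides Its Solution

To cover every job, we need local solutions to extend to global solutions with equal probability. For a set $Q$ of constraints, let $\mathrm{Sat}(Q)$ be the set of assignments to the variables of $Q$ that satisfy $Q$.

**Proposition 2.** *Fix an integer $\tau\ge2$. There are constants $\delta>0$, $q$ and $\Delta$, and a polynomial-time algorithm that converts a 3SAT formula $\varphi$ with $n_0$ clauses into a system of $n$ constraints, where $n_0\le n=O(n_0\,\mathrm{polylog}\,n_0)$. Each constraint has at most $q$ variables, and each variable has at most five values. The algorithm also lists at most $n$ sets of constraints, called blocks, each of size at most $\Delta$. Call a set of constraints light if it has fewer than $\tau$ members in each block. Then:*

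*(a) $\mathrm{Sat}(Q)$ is nonempty for every light $Q$.*

*(b) If $\varphi$ is satisfiable, there is a random solution $x$ of the system whose restriction to each light $Q$ is uniform on $\mathrm{Sat}(Q)$.*

*(c) If $\varphi$ is unsatisfiable, every assignment violates at least $\delta n$ constraints.*

**Proof.** Apply Dinur's theorem, taking disjoint copies if necessary to obtain $n_1\ge n_0$ clauses. Express the result by affine conditions $\Lambda\ne0$ over the field $\mathbb F_5$. For each variable $z$, require $z-2$, $z-3$ and $z-4$ to be nonzero. For each clause, require the sum of its literals to be nonzero, writing a negated literal as $1-z$. There are at most $10n_1$ conditions.

Replace each variable $z$ by *shares* $z_1,\dots,z_\tau$, whose sum represents $z$. For a condition $\Lambda\neq0$, let $\Lambda_b$ be the linear part of $\Lambda$ evaluated on the $b$th shares, plus the constant term if $b=1$. Thus $\sum_b\Lambda_b=\Lambda$.

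Each condition receives a *gadget* with the following new variables:

- multipliers $c_1,\dots,c_\tau\in\mathbb F_5\setminus\{0\}$;
- values $\xi_{a,b}\in\mathbb F_5$, for $1\le a<\tau$ and $1\le b\le\tau$;
- masks $\rho_{a,b,b'}\in\mathbb F_5$, for $1\le a\le\tau$ and $1\le b<b'\le\tau$.

Put $\rho_{a,b',b}=-\rho_{a,b,b'}$ and $\xi_{\tau,b}=\Lambda_b$, and let $(\xi_{0,b})_b=(1,0,\dots,0)$. The gadget has one constraint for each *row* $a$ and *column* $b$ in $\{1,\dots,\tau\}$:

$$\xi_{a,b}=c_a\,\xi_{a-1,b}+\sum_{b'\ne b}\rho_{a,b,b'}.\tag{1}$$

The block of $z$ consists of the constraints in all gadgets whose condition mentions $z$. The size bounds follow, and every gadget lies inside a block.

Summing (1) over $b$ cancels the masks. A satisfied gadget therefore has $\Lambda=c_1\cdots c_\tau\ne0$. Suppose that an assignment violates $t$ constraints. The sums of shares then violate at most $t$ conditions. Changing every non-Boolean sum to zero gives a truth assignment violating at most $D_0t$ clauses. If $\varphi$ is unsatisfiable, then $t\ge\delta_0n_1/D_0$, which proves (c).

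Now let $Q$ be light. In each gadget, $Q$ misses some row $a^*$ and some column $b^*$. If constraint $(a,b)$ belongs to $Q$, its mask $\rho_{a,b,b^*}$ occurs in no other member of $Q$. Call these masks *dependent*. Every assignment to the other variables of $Q$ extends uniquely to a member of $\mathrm{Sat}(Q)$. This proves (a).

For (b), fix a satisfying truth assignment and make the following uniform choices, independently for different variables, gadgets and rows.

1. Choose shares with the correct sums.
2. Choose multipliers with product $\Lambda$.
3. For $1\le a<\tau$, choose $(\xi_{a,b})_b$ with sum $c_1\cdots c_a$.
4. Choose the masks of each row among the solutions of its constraints.

The last step is possible because the row sums are correct. Indeed, for any $b^*$, every choice of the masks not involving $b^*$ extends to exactly one solution of the row.

A light $Q$ misses a column throughout the block of $z$, so it misses a share of $z$. The shares occurring in $Q$ are therefore independent and uniform. Conditionally on the earlier steps, so are the multipliers other than $c_{a^*}$, the values outside column $b^*$, and the masks not involving $b^*$. Hence all variables of $Q$ other than the dependent masks are independent and uniform. This proves (b). ■

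### 3.2 The Job Graph

Fix a rational $\theta\in(0,1/20)$ and apply Proposition 2 with $\tau=\lceil2/\theta\rceil$. All estimates below are for sufficiently large $n$, and *with high probability* means with probability $1-o(1)$. Set

$$\ell=\lceil n^{2/3}\rceil,\qquad h=\lceil n^{1/3-\theta}\rceil,\qquad \omega=\lceil n^{1/3+\theta}\rceil,\qquad N=2^{\lceil n^{1/3-2\theta}\rceil},$$

$$Z=n^\ell,\qquad \eta=(\log n)^{-2},\qquad B=\binom{\omega}{h}.$$

Choose a power $p$ of $1/2$ such that

$$Z^{1-3\eta}\le p^{-\omega/2}\le Z^{1-2\eta}.\tag{2}$$

This is possible because $\eta\log Z=\ell/\log n$ grows faster than $\omega$. Since $\log(1/p)\sim2n^{1/3-\theta}\log n$, we have

$$p^{-h/2}\le Z^{\eta},\qquad p\le N^{-2},\qquad B\le2^\omega=Z^{o(\eta)},\qquad Z^\eta=2^{o(\ell)}.\tag{3}$$

A *probe* is a sequence of $\ell$ constraints, with repetition allowed, so there are $Z$ probes. A *vertex* is a probe together with an assignment to its variables that satisfies its constraints. There are at most $Z5^{q\ell}\le Z^2$ vertices. *Mark* each pair of vertices independently with probability $p$. The graph $G$ joins two vertices if their pair is marked and their assignments agree on all common variables.

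If $h$ probes are drawn independently and uniformly, a given block receives at least $\tau$ of their $h\ell$ entries with probability at most $(\Delta h\ell/n)^\tau=O(n^{-2})$. The probes are also distinct with high probability. Thus, for at least half of all $h$-sets of probes, the set $Q$ of constraints that they contain is light.

For these sets, $|\mathrm{Sat}(Q)|$ lies between $1$ and $5^{qn}$, and so falls in one of $O(n)$ dyadic ranges. We can therefore fix an integer $M$ and a family $\mathcal Q$ of at least $\binom Zh/n^2$ such $h$-sets, all with

$$M\le|\mathrm{Sat}(Q)|<2M.$$

These choices do not depend on the marks.

A *candidate* is obtained by taking a member of $\mathcal Q$ and restricting an assignment in $\mathrm{Sat}(Q)$ to each of its probes. It is a set of $h$ mutually consistent vertices. A *job* is a candidate all of whose pairs are marked, so every job is a clique of $G$. Let $K_0$ and $K$ be the numbers of candidates and jobs, and put

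$$\bar K=\mathbb E K=K_0\,p^{\binom h2},\qquad L=\lfloor n^5\bar K/B\rfloor .$$

By construction,

$$K_0\ge M\binom Zh\Big/n^2.\tag{4}$$

Together with (3), this gives $\bar K\ge (Z^{1-\eta}/h)^h/n^2\ge Z\ge B$. Also $K\le K_0\le Z^{2h}=2^{o(n)}$. All these objects can be constructed by enumeration in time $Z^{O(h)}$.

The following second moment bound will be used twice.

**Proposition 3.** *Let $F$ be a fixed set of $a\le h$ vertices. Let $Y$ be a random set of exactly $b\le\omega-a$ other vertices, independent of the marks, such that $\Pr[J\subseteq Y]\le(n^3/Z)^{|J|}$ for every vertex set $J$. Given the marks, let $W$ be the probability over $Y$ that all pairs in $F\cup Y$ not contained in $F$ are marked. Then*

$$\Pr[W<\tfrac12\mathbb EW]\le Z^{-\eta/2}.$$

**Proof.** We have $\mathbb EW=p^{ab+\binom b2}$. Two independent copies of $Y$ share exactly $j$ vertices with probability at most $(\omega n^3/Z)^j$. In that case they require $aj+\binom j2\le j(\omega+h)/2$ common pairs to be marked. By (2) and (3),

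$$\frac{\operatorname{Var}W}{(\mathbb EW)^2}\le\sum_{j\ge1}\left(\frac{\omega n^3}{Z}\,p^{-(\omega+h)/2}\right)^j\le\sum_{j\ge1}(n^4Z^{-\eta})^j\le 2n^4Z^{-\eta}.$$

Chebyshev's inequality completes the proof. ■

For the first application, let $F$ be empty and let $Y$ be a uniform candidate. By (4), $Y$ contains $j\ge1$ given vertices with probability at most

$$2M\binom{Z-j}{h-j}\Big/K_0\le2n^2(h/Z)^j\le(n^3/Z)^j.$$

Here $W=K/K_0$, so with high probability

$$K\ge\bar K/2.\tag{5}$$

### 3.3 Satisfiable Formulas

**Proposition 4.** *If $\varphi$ is satisfiable, then with high probability there are at most $L$ sets, each of at most $\omega$ vertices, such that every job is contained in one of them.*

**Proof.** Draw $x$ as in Proposition 2(b). Its restrictions to the probes form $Z$ mutually consistent vertices. Let $C$ be a uniform $\omega$-subset of these, and write $\Pr_C$ for probability over $x$ and $C$ with the marks fixed.

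The set $C$ is a clique exactly when all its pairs are marked. By Markov's inequality, with high probability over the marks,

$$\Pr\nolimits_C[C\text{ is a clique}]\le n\,p^{\binom\omega2}.\tag{6}$$

For a candidate $e$ with constraint set $Q$, Proposition 2(b) and (4) give

$$\Pr\nolimits_C[e\subseteq C]=\frac{B}{|\mathrm{Sat}(Q)|\binom Zh}\ge\frac{B}{2n^2K_0}.\tag{7}$$

Conditionally on $e\subseteq C$ and on $x$, the set $C\setminus e$ is a uniform $(\omega-h)$-subset of $Z-h$ vertices. Hence Proposition 3 applies with $F=e$ and with $Y$ distributed as $C\setminus e$ given $e\subseteq C$. Call the resulting variable $W_e$. Its mean is $p^{\binom\omega2-\binom h2}$, and we call $e$ *bad* if $W_e$ is less than half of this.

The variable $W_e$ does not depend on the marks inside $e$. The expected number of bad jobs is therefore at most $\bar KZ^{-\eta/2}$. By (3) and Markov's inequality, with high probability there are at most $\bar K/B$ of them.

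Fix marks with this property and with (6). For each job $e$ that is not bad, (6) and (7) give

$$\Pr\nolimits_C[e\subseteq C\mid C\text{ is a clique}]=\frac{\Pr_C[e\subseteq C]\;W_e}{\Pr_C[C\text{ is a clique}]}\ge\frac{B}{4n^3\bar K}.$$

If there are such jobs, draw $\lceil4n^4\bar K/B\rceil$ independent cliques from this conditional distribution. Each such job is missed with probability at most $\exp(-n)$. Since $K=2^{o(n)}$, some outcome covers them all. Adding each bad job as a set of its own brings the total to at most $L$. ■

### 3.4 Unsatisfiable Formulas

A set of $y$ vertices is a *near-clique* if each of its members has at least $(1-\eta)y$ neighbors in the set.

**Proposition 5.** *If $\varphi$ is unsatisfiable, then with high probability:*

*(a) every nonempty set of at most $N$ vertices has a member with fewer than $6\omega$ neighbors in the set;*

*(b) $G$ has no near-clique of size between $(1-\eta)\omega$ and $6\omega$.*

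**Proof.** A set of size $y\le N$ violating (a) spans at least $3\omega y$ marked pairs. These pairs can be chosen in at most $y^{3\omega y}$ ways, and $yp\le p^{1/2}$ by (3). By (2), such a set exists with probability at most

$$Z^{2y}(yp)^{3\omega y}\le\left(Z^2p^{3\omega/2}\right)^y\le Z^{-y/2}.$$

Summing over $y$ proves (a).

For (b), fix $y$ in the given range and a graph $\Gamma$ on $\{1,\dots,y\}$ with minimum degree at least $(1-\eta)y$. We first count the sequences $v_1,\dots,v_y$ of vertices whose assignments agree along every edge of $\Gamma$, ignoring the marks.

Given such a sequence, choose for each variable a *pivot*, that is, an index of a vertex in which the variable occurs. Let $x$ give the variable its value at that vertex. For a variable that occurs nowhere in the sequence, choose the pivot and the value arbitrarily. There are at most $(5y)^{qn}$ possibilities for the pivots and $x$. Fix one.

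Call a constraint *tied* to an index $a$ if $a$ is adjacent in $\Gamma$ to the pivot of each of its variables. If such a constraint occurs in $v_a$, then $v_a$ agrees with $x$ on its variables, so $x$ satisfies it. Let $t_a$ be the number of constraints not tied to $a$. A pivot has at most $\eta y$ non-neighbors, counting itself, and therefore $\sum_at_a\le q\eta yn$.

The vertex $v_a$ is determined by $\ell$ entries, each a constraint with a satisfying assignment. By Proposition 2(c), each entry has at most $(1-\delta)n+5^qt_a$ possibilities. By the arithmetic-geometric mean inequality, the number of sequences is at most

$$\prod_{a=1}^y\big((1-\delta)n+5^qt_a\big)^\ell\le\big((1-\delta+5^qq\eta)n\big)^{\ell y}\le Z^y\exp(-\delta\ell y/2).$$

The graph $\Gamma$ has at least $(1-\eta)^2\omega y/2$ edges. For a sequence of distinct vertices, (2) shows that the corresponding pairs are all marked with probability at most $Z^{-(1-5\eta)y}$. There are at most $2^{y^2}$ graphs $\Gamma$. The expected number of near-cliques of size $y$ is thus at most

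$$2^{y^2}\,(5y)^{qn}\,Z^{5\eta y}\,\exp(-\delta\ell y/2).$$

Each of the first three factors is $2^{o(\ell y)}$, because $y=o(\ell)$, $\ell y\ge n^{1+\theta}/2$ and $Z^\eta=2^{o(\ell)}$. Summing over $y$ proves (b). ■

Part (b) restricts only sets of size comparable to $\omega$. Part (a) lets us apply it inside sets of size $N$.

**Proposition 6.** *If (a) and (b) of Proposition 5 hold, then every set of at most $N$ vertices contains at most $B\exp(-\eta h/2)$ jobs.*

**Proof.** Using (a) repeatedly, order the set so that each vertex has fewer than $6\omega$ later neighbors. A job consists of its first vertex, for which there are at most $N$ choices, and a clique $I$ of size $h-1$ in the set $U$ of later neighbors of that vertex.

We encode $I$ by the Kleitman–Winston procedure. As long as $|U|\ge(1-\eta)\omega$, part (b) supplies a vertex of $U$ with fewer than $(1-\eta)|U|$ neighbors in $U$. Let $v$ be the first such vertex. If $v\notin I$, delete it from $U$. If $v\in I$, *record* it and replace $U$ by its neighbors in $U$. The unrecorded part of $I$ always remains in $U$.

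Each recorded vertex multiplies $|U|$ by less than $1-\eta$. Hence at most $2+(\ln6)/\eta\le2/\eta$ vertices are recorded, and there are at most $(6\omega)^{2/\eta}$ possible recorded sets.

The recorded set determines the whole run, and hence the final $U$. It also determines the size of the unrecorded part of $I$, which is less than $h$. Since $h=o(\omega)$, the number of choices for that part is at most

$$\binom{\lfloor(1-\eta)\omega\rfloor}{h}\le(1-\eta)^hB.$$

The number of jobs is therefore at most $N(6\omega)^{2/\eta}\exp(-\eta h)B$. Both $\log N$ and $\eta^{-1}\log\omega$ are $o(\eta h)$, and the claim follows. ■

### 3.5 From Vertices to Components

**Proposition 7.** *Fix $\varepsilon>0$ and $A\ge1$. For some $\gamma>0$, a randomized algorithm running in time $O(2^{n_0^{1-\gamma}})$ converts a formula $\varphi$ with $n_0$ clauses into $K$ jobs of a common volume $u$ on $N$ component types, together with positive integers $L$, $m$ and $g$. Here $N\to\infty$ with $n_0$. With high probability,*

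$$m\le(\log N)^{3+\varepsilon},\qquad g\le(\log N)^{1+\varepsilon},\qquad 1\le K\le2^{(\log N)^{3+\varepsilon}},$$

*the jobs have distinct supports, and the following hold.*

*(a) If $\varphi$ is satisfiable, there are at most $L$ sets of at most $m$ types such that every support lies in one of them.*

*(b) If $\varphi$ is unsatisfiable, every set $X$ of at most $N/2$ types serves at most $K/(N^AL)$ jobs. We say that $X$ serves job $k$ if $\sum_{i\notin X}w_i^k<u/g$.*

**Proof.** Use the construction above, with

$$s=\lceil n^{2/3+2\theta}\rceil,\qquad u=hs,\qquad m=\omega s,\qquad g=4h.$$

Then $m=O(n^{1+3\theta})$, $g=O(n^{1/3-\theta})$, $K\le 2^n$ and $\log N\ge n^{1/3-2\theta}$. The stated upper bounds hold once $\theta$ is small enough, and (5) gives $K\ge1$.

For each vertex, draw $s$ types independently and uniformly from the $N$ available. Give each job batch size one, and let its requirement for a type be the number of times that the type was drawn by its vertices. The total running time is $Z^{O(h)}=2^{O(n^{1-\theta}\log n)}$, so we may take $\gamma=\theta/2$.

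If two jobs have the same support, then some vertex outside one of them has all its draws in that job's support. For a given job and vertex, this has probability at most $(hs/N)^s\le N^{-s/2}\le2^{-n/2}$. There are $2^{o(n)}$ such pairs, so with high probability the supports are distinct.

Part (a) follows from Proposition 4, since $\omega$ vertices draw at most $m$ types.

For (b), say that $X$ *absorbs* a vertex if it contains more than $3s/4$ of its draws. For fixed $X$ with $|X|\le N/2$, Hoeffding's inequality bounds the probability of this by $\exp(-s/8)$. These events are independent for different vertices. Since $\log Z=o(s)$, the probability that some such $X$ absorbs $N$ vertices is at most

$$2^N\big(Z^2\exp(-s/8)\big)^N=o(1).$$

If $X$ serves a job, then it absorbs every vertex of the job, because $u/g=s/4$. By Propositions 5 and 6, with high probability every such $X$ serves at most $B\exp(-\eta h/2)$ jobs. Finally, (5) gives

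$$\frac{K}{N^AL}\ge\frac{B}{2n^5N^A}\ge B\exp(-\eta h/2).\quad■$$

We can now state the main lower bound.

**Corollary 1.** *Assume randomized Almost-ETH and fix $\varepsilon>0$. No randomized polynomial-time algorithm approximates ICMS with $N$ evenly spaced sleeves within $N/(\log N)^{4+\varepsilon}$ for all large $N$.*

**Proof.** Apply Proposition 7 with $A=1$ and with $\varepsilon/3$ in place of $\varepsilon$. Set $\sigma=Kum/L$.

If $\varphi$ is satisfiable, use one setup for each set in part (a), with that set in the nearest sleeves. Then

$$\mathrm{OPT}\le\sigma L+Kum=2Kum.$$

If $\varphi$ is unsatisfiable, a solution with at least $NL/2$ clusters spends at least $KumN/2$ on setups. In a solution with fewer clusters, consider the types in the nearest $N/2$ sleeves of each setup. By part (b), these sets together serve at most $K/2$ jobs. Every other job makes at least $u/g$ placements from beyond sleeve $N/2$. In both cases the cost is at least $KuN/(4g)$.

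The ratio between the two bounds is $N/(8gm)$, which exceeds $N/(\log N)^{4+\varepsilon}$ for large $N$. The cost of an approximate solution would therefore decide $\varphi$ with bounded error in time $2^{O(n_0^{1-\gamma})}$, contrary to the hypothesis. ■

The same instances apply to tool management. There, each job needs a subset of $N$ tools, and the machine has a magazine of limited capacity. *Job grouping* minimizes the number of groups of jobs, subject to the tools of each group fitting in the magazine. *Tool switching* sequences the jobs and loads the magazine so as to minimize the number of tool insertions, counting the initial load.

**Corollary 2.** *Assume randomized Almost-ETH and fix $\varepsilon>0$ and $A\ge1$. No randomized polynomial-time algorithm does either of the following for all large $N$.*

*(a) Approximate Minimum $k$-Union on $N$ elements within $N/(\log N)^{3+\varepsilon}$.*

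*(b) Given a job grouping or tool switching instance with $N$ tools and capacity $m\le(\log N)^{3+\varepsilon}$, find a solution that uses capacity at most $N/2$ and costs at most $N^A$ times the optimum for capacity $m$.*

**Proof.** Use the supports from Proposition 7, with parameters $\varepsilon/2$ and $A+1$. A set that contains the support of a job serves that job.

If $\varphi$ is satisfiable, some $\lceil K/L\rceil$ supports have a union of size at most $m$. Otherwise every such union has size greater than $N/2$. This proves (a).

If $\varphi$ is satisfiable, $L$ groups and $Lm$ insertions suffice at capacity $m$. Otherwise, at least $N^{A+1}L$ sets of size at most $N/2$ are needed to contain all the supports. This bounds the number of groups from below. It also bounds the number of insertions, since every support lies in the contents of the magazine just after some insertion. As $m<N$, part (b) follows. ■

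## 4. An Approximation Algorithm for ICMS

The algorithm builds a list of setups and chooses among them greedily. It may use many more setups than the optimum does, since the ratio sought is close to $N$.

Fix an integer $m$ with $2\le m\le N^{1/8}$. The *heavy types* of job $k$ form the set $H_k=\{i:w_i^k\ge\mu_k/m^2\}$, so $|H_k|\le m^2$.

For the analysis, fix an optimal solution with $L^*\le K$ clusters. Let $t_k\ge\mu_k$ be the processing time of job $k$ in it, and let $T_k$ be the set of types in the nearest $m$ sleeves of its setup. There are at most $L^*$ different sets $T_k$.

### 4.1 Selecting Setups from a List

With each set $X$ of types we associate a setup that puts $X$ in the nearest sleeves and is otherwise arbitrary. We say that $X$ *fits* job $k$ if $|X|\le2N/m$ and $H_k\cap T_k\subseteq X$.

**Proposition 8.** *If $X$ fits job $k$, its setup processes the job in time at most $4(N/m)t_k$.*

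**Proof.** The types in $X$ contribute at most $(2N/m)\mu_k$. The types in $T_k\setminus H_k$ have total requirement at most $\mu_k/m$. The types outside $T_k$ have total requirement at most $t_k/m$. Each placement in these last two classes takes time at most $N$. ■

**Proposition 9.** *Suppose that some $L_0\ge1$ setups from a given list process all jobs in total time $P_0$, each job using the best of them. Without knowing these setups, one can find a solution of cost at most $P_0+\mu+\sigma\lceil L_0\ln N\rceil$ in time polynomial in the sizes of the input and the list.*

**Proof.** Initially charge job $k$ the amount $N\mu_k$. Selecting a setup lowers each charge to the job's processing time under that setup, if this is smaller. Repeatedly select the unused setup that lowers the total charge most, until the list is exhausted. Each nonempty prefix of this sequence defines a solution, and we return the cheapest.

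Suppose that the total charge is $P>P_0$. The $L_0$ setups together would lower it by at least $P-P_0$, so one of them lowers it by at least $(P-P_0)/L_0$. The excess over $P_0$ starts at no more than $N\mu$. It is therefore at most $\mu$ after $\lceil L_0\ln N\rceil$ selections, or when the list is exhausted. ■

### 4.2 Creating the List

**Proposition 10.** *Let $2\le m\le N^{1/8}$ and $D=2+\lceil2\log K/\log N\rceil$. ICMS with evenly spaced sleeves can be approximated deterministically*

*(a) within $O(N/m)$, in time $m^{O(m)}$ times a polynomial in the input size;*

*(b) within $O(N/m+m^D\log N)$, in time $m^{O(D)}$ times a polynomial in the input size.*

**Proof.** For (a), divide the types into $m^2$ groups of size at most $\lceil N/m^2\rceil$, and list all unions of $m$ groups. There are at most $m^{2m}$ unions, each of size at most $2N/m$. Every $T_k$ lies in one of them, so some $L^*$ or fewer listed sets fit all the jobs. Apply Propositions 8 and 9.

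For (b), we build a tree whose nodes are sequences of types, with the empty sequence as its root. A job *belongs* to a node if every type in the sequence is heavy for it. The *volume* of a node is the total volume of the jobs belonging to it.

At a node of volume $V>0$, let $X$ be the set of types $i$ such that appending $i$ gives a sequence of volume at least $(m^3/N)V$. Each job has at most $m^2$ heavy types, so $|X|\le N/m$. The children of the node are the sequences of positive volume obtained by appending a type outside $X$. A node at depth $j$ thus has volume at most $(m^3/N)^j\mu$.

List the sets $X$ of all nodes at depth less than $D$. A job belongs to at most $m^{2j}$ nodes at depth $j$, so the list has at most $Km^{2D}$ members.

For the analysis, move each job $k$ down from the root. If the current set $X$ fits the job, stop. Otherwise append a type from $(H_k\cap T_k)\setminus X$, which leads to a child to which the job belongs. Stop in any case at depth $D$.

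Job $k$ visits only sequences of types from $T_k$. Hence all jobs together visit at most $L^*m^D$ nodes of depth less than $D$, and at most $L^*m^D$ nodes of depth $D$. The total volume of the jobs reaching depth $D$ is at most

$$L^*m^D(m^3/N)^D\mu\le KN^{-D/2}\mu\le\mu/N.$$

Under any setups, these jobs take total time at most $\mu$. Every other job is fitted by the set of a visited node. Proposition 9 therefore applies with $L_0\le L^*m^D$ and $P_0\le4(N/m)\sum_kt_k+\mu$. ■

**Corollary 3.** *ICMS with $N$ evenly spaced sleeves can be approximated deterministically*

*(a) within $O(N(\log\log N)^2/(\log N)^2)$ in polynomial time;*

*(b) within $O(N/(\log N)^c)$ in quasi-polynomial time, for each fixed $c>0$;*

*(c) within $O(N^{1-1/(2a+8)})$ in polynomial time when $K\le N^a$, for each fixed $a>0$.*

**Proof.** Proposition 1 handles bounded $N$. For (a), take

$$m=\left\lfloor\frac{(\log N)^2}{16(\log\log N)^2}\right\rfloor,$$

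so that $m(\log m)^2\le(\log N)^2/4$. If $K\ge m^m$, the algorithm of Proposition 10(a) runs in polynomial time. Otherwise $D\le3+2m\log m/\log N$, and hence $m^D\le m^3\sqrt N$. The algorithm of Proposition 10(b) then runs in polynomial time and has ratio $O(N/m)$.

For (b), use Proposition 10(a) with $m=\lceil(\log N)^c\rceil$. For (c), use Proposition 10(b) with $m=\lfloor N^{1/(2a+8)}\rfloor$, noting that $D\le2a+3$. ■

Parts (b) and (c) account for two features of the lower bound. By (b), the ratio in Corollary 1 cannot be NP-hard to attain unless all of NP can be solved in quasi-polynomial time. By (c), instances with that degree of hardness must have more than polynomially many jobs.

## 5. Future Directions and Conclusions

Under randomized Almost-ETH, the best polynomial-time approximation ratio for ICMS with evenly spaced sleeves is $N/(\log N)^{\Theta(1)}$. The lower bound applies to every polynomial-time method, including multi-exchange search or branch-and-price stopped after polynomially many steps. It is an asymptotic, worst-case statement, and it does not conflict with the good results reported in [4]. It shows that any strong guarantee for such methods must use further properties of the data.

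We have not determined the exponent of $\log N$, which our bounds place between 2 and 4. One logarithmic factor is lost in Proposition 7(b), where only a fraction $1/g$ of an unserved job is forced into the distant sleeves. Raising this to a constant fraction would narrow the range to between 2 and 3. Another direction is to identify conditions on board profiles, met in practice, under which multi-exchange search is provably near-optimal.
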